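\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sys}{\mathscr{P}}
\newcommand{\gr}{\mathscr{G}}
\newcommand{\reg}{\mathcal{S}_{\sys}}
\newcommand{\sizes}{\mathcal{N}_{+}(\sys)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf\Large Output-Feedback Synchronizability\\ with One Negative Weight or None}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

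\begin{abstract}
The paper studies how many negative coupling weights are needed to synchronize $N$ identical linear time-invariant systems by static output feedback. It is shown that whenever arbitrary real weights suffice, so does a sparse graph with at most one negative weight and with weights of size $O(N^2)$. With nonnegative weights, a network of some size can be synchronized if and only if a network of three systems can. This happens exactly when the system is stabilized by a real gain matrix rotated by a phase smaller than $\pi/6$. For a given odd $N$, a phase smaller than $\arctan(1/\sqrt N)$ is sufficient, and neither angle can be improved. A minimal single-input single-output system with a pole in the open right half plane admits arbitrarily large nonnegative networks if and only if the phase can be made arbitrarily small. Finally, the admissible sizes can have gaps: for every $k$ there is a system for which they are exactly $3,9,\dots,3^k$.
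\end{abstract}

\section{Introduction}

In most models of synchronization each unit is attracted by its neighbors, so that the coupling weights are nonnegative. Repulsive links can be beneficial \cite{NM}, but many physical couplings cannot provide them. It is therefore natural to ask when they are needed, and how many.

Let $\sys=(A,B,C)$ be a real linear time-invariant (LTI) system with $n$ states, $m$ inputs and $q$ outputs. A collection $\sys^N$ of $N\ge2$ copies is coupled as
\begin{equation}\label{eq:net}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad u_i=K\sum_{j=1}^N\sigma_{i,j}(y_j-y_i),
\end{equation}
where $K\in\RR^{m\times q}$ and $\sigma_{i,j}\in\RR$. The network \emph{synchronizes} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. The collection is \emph{output-feedback synchronizable} (OFS) if this holds for some gain and some weights.

Xia and Scardovi \cite{XS} characterized this property. For even $N$ it is equivalent to output-feedback stabilizability of $\sys$. For odd $N$ it holds if and only if $A-sBKC$ is Hurwitz for some real $K$ and some complex number $s$. A similar reduction to complex gains had been obtained for cooperative stabilization in \cite{HKT}. The search for $K$ is hard in general, as output-feedback stabilization is now known to be NP-hard \cite{Lof,ACNT} and complete for the existential theory of the reals \cite{Liu}. Our subject is the graph. The construction in \cite{XS} gives no control on the number of negative weights. Example 1 of that paper exhibits a system for which nonnegative weights fail when $N=3$, and no characterization is given for such weights.

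Much is known about the spectra involved. Every nonzero eigenvalue of an $N\times N$ Laplacian matrix has argument at most $\pi/2-\pi/N$ in modulus (see \cite{AC}), and joint constraints on several angles appear in \cite{BL}. This sector widens with $N$, which suggests that a system failing for $N=3$ might succeed in a larger network. Signed graphs with prescribed spectrum are constructed in \cite{Nic}, and the effect of adding a negative edge is studied in \cite{ASMN}.

Let $\theta_\sys$ be the infimum of the phases $\varphi\ge0$ for which $A-e^{i\varphi}BKC$ is Hurwitz for some real $K$. We prove the following.
\begin{enumerate}
\item[a)] The characterization in \cite{XS} remains true for graphs with at most $2N-3$ edges, at most one negative weight, and weights of size $O(N^2)$. The graph is explicit (Theorem \ref{thm:one}).
\item[b)] Nonnegative weights suffice for some $N$ if and only if they suffice for $N=3$, and if and only if $\theta_\sys<\pi/6$ (Theorem \ref{thm:six}). Thus a larger network never succeeds where three systems fail.
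\item[c)] For a given odd $N$, nonnegative weights suffice if $\theta_\sys<\arctan(1/\sqrt N)$. This angle and $\pi/6$ are both optimal for every odd $N$ (Theorems \ref{thm:given} and \ref{thm:sharp}).
\item[d)] When $A$ has an eigenvalue with positive real part, we determine whether a given gain synchronizes arbitrarily large nonnegative networks, except in one borderline case (Theorem \ref{thm:large}). That case does not occur for minimal single-input single-output (SISO) systems (Theorem \ref{thm:siso}).
\item[e)] For every $k$ there is a SISO system for which nonnegative weights suffice exactly when $N\in\{3,9,\dots,3^k\}$ (Theorem \ref{thm:powers}).
\end{enumerate}
The sufficient condition in c) is an application of a theorem of Laffey and \v Smigoc \cite{LS}. We do not obtain a necessary and sufficient condition for nonnegative weights at an individual odd $N\ge5$. By c), no such condition can depend on $\theta_\sys$ alone.

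Section \ref{sec:pre} fixes the notation and recalls the results we use. Section \ref{sec:main} treats general systems. Section \ref{sec:siso} treats SISO systems and contains the optimality results. Section \ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The open right half plane is $\CC_{>0}$, the open unit disc is $\DD$, and arguments are taken in $(-\pi,\pi]$. The vector of ones is $\one$, and $e_j$ is the $j$th coordinate vector. Inequalities between matrices are entrywise. The infimum of the empty set is $+\infty$.

\subsection{Graph theory}
A graph $\gr$ on $N$ nodes is given by a real matrix $\Sigma=(\sigma_{i,j})$ with zero diagonal. There is an edge from $i$ to $j$ when $\sigma_{i,j}\ne0$. The \emph{degree} of node $i$ is $d_i=\sum_j\sigma_{i,j}$, and the \emph{interconnection matrix} is $L=\Delta-\Sigma$, where $\Delta=\diag(d_i)$. The \emph{reduced spectrum} $\Lambda(L)$ is the multiset of eigenvalues of $L$ with one zero removed. We allow the graph with one node, whose reduced spectrum is empty.

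We call $L$ a \emph{Laplacian} only when $\Sigma\ge0$. The nonzero eigenvalues of a Laplacian lie in $\CC_{>0}$, and the matrices $e^{-tL}$, $t\ge0$, and $(I+L)^{-1}$ are row stochastic. By the matrix forest theorem \cite{CA}, the entries of $\adj(zI+L)$ are polynomials with nonnegative coefficients. If the graph is strongly connected, then zero is a simple eigenvalue and has a positive left eigenvector.

\subsection{Synchronization regions}
The \emph{synchronization region} of a gain $K$ is
\[
\reg(K)=\{s\in\CC\mid A-sBKC\text{ is Hurwitz}\}.
\]
It is open and invariant under conjugation, and $\reg(cK)=\reg(K)/c$ for real $c\neq0$.

\begin{theorem}[{\cite[Theorems 1 and 3, Lemma 1]{XS}}]\label{thm:XS}
The network \eqref{eq:net} synchronizes if and only if $\Lambda(L)\subseteq\reg(K)$. For even $N$, $\sys^N$ is OFS if and only if $1\in\reg(K)$ for some $K$. For odd $N$, $\sys^N$ is OFS if and only if $\reg(K)\ne\emptyset$ for some $K$.
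\end{theorem}

The first statement will be used without further mention.

\section{Synchronizability under sign constraints}\label{sec:main}

\begin{definition}
The set $\sizes$ consists of the integers $N\ge2$ for which \eqref{eq:net} synchronizes for some gain and some nonnegative weights. The \emph{synchronization angles} of a gain and of a system are
\[
\theta_\sys(K)=\inf\{|\arg s|\mid s\in\reg(K)\setminus\{0\}\},\qquad \theta_\sys=\inf_K\theta_\sys(K).
\]
\end{definition}

Suppose that $\sys$ is output-feedback stabilizable, that is, $1\in\reg(K)$ for some $K$. Then the star with $\sigma_{i,N}=1$ for $i<N$ synchronizes for every $N$. By Theorem \ref{thm:XS}, signs therefore matter only for odd $N$ and for systems that are not output-feedback stabilizable.

\subsection{One negative weight}

The construction below starts from a partial fraction expansion whose residues alternate in sign. All the terms of one sign are collected at an auxiliary node, which is then reached through a single negative edge.

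\begin{lemma}\label{lem:one}
Let $N\ge3$ be odd and $p\in\CC_{>0}\setminus\RR$. There is a graph with $N$ nodes, $2N-3$ edges and exactly one negative weight, whose reduced spectrum consists of $(N-1)/2$ copies of $\{p,\bar p\}$, and such that
\[
|\sigma_{i,j}|\le 2(N-2)^2\,|p|^2/\re p\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Put $r=N-2$, $a=|p|^2/(2\re p)$ and $a_j=ar^2/j^2$ for $j=1,\dots,r$. Define
\[
f(z)=\big((z+p)(z+\bar p)\big)^{(r+1)/2},\qquad D(z)=\prod_{j=1}^r(z+a_j).
\]
The residue of $f/D$ at $-a_j$ is $|p-a_j|^{r+1}/\prod_{l\ne j}(a_l-a_j)$. Since $r$ is odd, it equals $(-1)^{j-1}g_ja_j$ with $g_j>0$. Let $w=\sum_{j\text{ odd}}g_j$ and $h=N-1$. The nonzero weights are
\begin{align*}
\sigma_{j,h}&=a_j\quad(2\le j\le r), &
\sigma_{h,j}&=g_j\quad(j\le r\text{ even}),\\
\sigma_{1,j}&=g_j(a_1-a_j)/w\quad(3\le j\le r\text{ odd}), &
\sigma_{1,h}&=\textstyle\sum_{j\text{ odd}}g_ja_j/w,\\
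\sigma_{h,N}&=f(0)/D(0), &
\sigma_{h,1}&=-w.
\end{align*}
There are $2r+1=2N-3$ of them, only the last is negative, and $d_j=a_j$ for $1\le j\le r$.

The last row of $L$ vanishes, so $\Lambda(L)$ is the spectrum of the submatrix $\hat L$ on the nodes $1,\dots,h$. The leading $r\times r$ block of $zI+\hat L$ is triangular with determinant $D(z)$. Solving the first $r$ equations of $(zI+\hat L)x=0$ with $x_h=1$ gives
\[
x_j=\frac{a_j}{z+a_j}\quad(2\le j\le r),\qquad x_1=\frac1w\sum_{j\text{ odd}}\frac{g_ja_j}{z+a_j}.
\]
By the Schur complement formula,
\[
\frac{\det(zI+\hat L)}{D(z)}=z+d_h-\sum_{j=1}^r\sigma_{h,j}x_j=z+d_h+\sum_{j=1}^r\frac{(-1)^{j-1}g_ja_j}{z+a_j}.
\]
This function differs from $f/D$ by a constant. At $z=0$ all the $x_j$ equal one, so its value is $\sigma_{h,N}=f(0)/D(0)$. Hence $\det(zI+\hat L)=f(z)$.

It remains to bound the weights. Since $a_j\ge a$, we have $|p-a_j|\le a_j$. Moreover
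\[
\prod_{l\ne j}|a_l-a_j|=a_j^{r-1}\prod_{l\ne j}\frac{|j^2-l^2|}{l^2}=a_j^{r-1}\,\frac{(r+j)!\,(r-j)!}{2\,(r!)^2}\ge\frac{a_j^{r-1}}2 .
\]
Thus $g_j\le2a_j$ and $w\le\pi^2ar^2/4$. From $|p|\le2a$ and $r!/r^r\le2^{1-r}$ we get $\sigma_{h,N}=|p|^{r+1}a^{-r}(r!/r^r)^2\le4a$. The weights leaving node $1$ add up to $ar^2$. All weights are therefore at most $4ar^2$ in modulus.
\end{proof}

\begin{theorem}\label{thm:one}
For every system $\sys$ there are a gain $K$ and a constant $c$ with the following property. For each $N\ge2$, $\sys^N$ is OFS if and only if \eqref{eq:net} synchronizes with the gain $K$ on a graph with at most $2N-3$ edges, at most one negative weight, and $|\sigma_{i,j}|\le cN^2$.
\end{theorem}

\begin{proof}
Sufficiency is immediate. If $\sys$ is output-feedback stabilizable, use the star. Otherwise suppose that $\sys^N$ is OFS for some $N$. By Theorem \ref{thm:XS}, every such $N$ is odd and some $\reg(K)$ is nonempty. As this set is open, after replacing $K$ by $-K$ if necessary it contains a point $p\in\CC_{>0}\setminus\RR$. Apply Lemma \ref{lem:one}.
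\end{proof}

\begin{remark}\label{rem:growth}
In Lemma \ref{lem:one} the negative weight must grow at least linearly with $N$. Consider any graph with that reduced spectrum, and write $L=L_+-L_-$, where $L_\pm$ are the Laplacians of its positive and negative parts. Put $W=\tr L_-$. Bounding a determinant by the product of the $\ell^1$ norms of its rows gives $|\det(I-L_-(I+L_+)^{-1})|\le e^{2W}$. The determinant of the M-matrix $I+L_+$ is at most the product of its diagonal entries. Hence $|1+p|^{N-1}\le e^{2W}(1+\re p+W/N)^N$. Since $|1+p|>1+\re p$, the ratio $W/N$ is bounded away from zero for large $N$.
\end{remark}

\subsection{Nonnegative weights}

The obstruction to removing the last negative weight comes from traces. The first inequality below is the quadratic inequality of Loewy, London and Johnson \cite{LL,Joh}. The second does not involve $N$, and this is what makes Theorem \ref{thm:six} possible.

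\begin{lemma}\label{lem:trace}
Every $N\times N$ Laplacian satisfies
\[
N\tr L^2\ge(\tr L)^2,\qquad \tr L^3\ge0 .
\]
Equality in the first inequality requires equal degrees and $\sigma_{i,j}\sigma_{j,i}=0$ for all $i,j$.
\end{lemma}

\begin{proof}
We have $\tr L^2=\sum_id_i^2+\sum_{i,j}\sigma_{i,j}\sigma_{j,i}$, so the statements on $\tr L^2$ follow from the Cauchy--Schwarz inequality. Since $\Sigma$ has zero diagonal,
\[
\tr L^3=\sum_id_i^3+3\tr(\Delta\Sigma^2)-\tr\Sigma^3 ,
\]
and the middle term is nonnegative. Write $\Sigma=\Delta Q$ with $Q$ row stochastic. Using $d_id_jd_k\le(d_i^3+d_j^3+d_k^3)/3$ and cyclic symmetry,
\[
\tr\Sigma^3=\sum_{i,j,k}d_id_jd_k\,Q_{i,j}Q_{j,k}Q_{k,i}\le\sum_id_i^3(Q^3)_{i,i}\le\sum_id_i^3 .\qedhere
\]
\end{proof}

The next lemma combines the classical description of $3\times3$ spectra \cite{LL} with a special case of the gluing construction of \cite{Smi}.

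\begin{lemma}\label{lem:tri}
Let $L$ be an $N\times N$ Laplacian, $N\ge1$, with a node of degree $d$, and let $p\ne d$ satisfy $|\arg(p-d)|\le\pi/6$. Replacing that node by a directed triangle yields a Laplacian of size $N+2$ with reduced spectrum $\Lambda(L)\cup\{p,\bar p\}$.
\end{lemma}

\begin{proof}
Write $p-d=a+ib$ and $\delta=\sqrt{a^2-3b^2}$. Give the triangle the nonnegative weights $(2a+\delta)/3$, $(2a+\delta)/3$ and $2(a-\delta)/3$. Their sum is $2a$ and the sum of their pairwise products is $a^2+b^2$. The Laplacian $L_\triangle$ of the triangle therefore has eigenvalues $0$ and $a\pm ib$.

Let each new node inherit the outgoing edges of the old node, and send the incoming edges to one of the new nodes. The vectors that are constant on the triangle form an invariant subspace, on which the new Laplacian acts as $L$. On the quotient it acts as $dI+L_\triangle$ does on $\RR^3/\RR\one$, with eigenvalues $p$ and $\bar p$.
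\end{proof}

\begin{theorem}\label{thm:six}
For every system $\sys$ the following statements are equivalent:
\begin{enumerate}
\item[i)] $\sizes\ne\emptyset$;
\item[ii)] $3\in\sizes$;
\item[iii)] $\theta_\sys<\pi/6$.
\end{enumerate}
When they hold, the graph in ii) can be taken to be a directed triangle.
\end{theorem}

\begin{proof}
i) $\Rightarrow$ iii): If $A$ is Hurwitz, then $\theta_\sys=0$. Otherwise let $L$ be a Laplacian with $\Lambda(L)\subseteq\reg(K)$. Since $0\notin\reg(K)$, we have $\Lambda(L)\subset\CC_{>0}$. By Lemma \ref{lem:trace}, some $\lambda\in\Lambda(L)$ has $\re\lambda^3\ge0$. In $\CC_{>0}$ this means $|\arg\lambda|\le\pi/6$. As $\reg(K)$ is open, $\theta_\sys<\pi/6$.

iii) $\Rightarrow$ ii): Choose $K$ and a nonreal $p\in\reg(K)$ with $|\arg p|<\pi/6$, and apply Lemma \ref{lem:tri} to the graph with one node.

ii) $\Rightarrow$ i) is immediate.
\end{proof}

\begin{example}
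The fourth order system in \cite[Example 1]{XS} is shown there to be OFS for $N=3$, but not with nonnegative weights. By Theorem \ref{thm:six}, nonnegative weights fail for networks of every size. By Theorem \ref{thm:one}, the least number of negative weights is exactly one for every odd $N$.
\end{example}

We now fix the size of the network. We use the following case of the theorem of Laffey and \v Smigoc \cite{LS}. Suppose that a self-conjugate list has one positive entry and that all its other entries have nonpositive real part. If its sum is zero and the sum of its squares is nonnegative, then it is the spectrum of a nonnegative matrix.

\begin{theorem}\label{thm:given}
Let $N\ge3$ be odd. If $\theta_\sys(K)<\arctan(1/\sqrt N)$, then \eqref{eq:net} synchronizes with the gain $K$ and some nonnegative weights. In particular, $\theta_\sys<\arctan(1/\sqrt N)$ implies $N\in\sizes$.
\end{theorem}

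\begin{proof}
The region $\reg(K)$ contains a point $c(N+ib)$ with $c>0$ and $b^2\le N$. Consider the list formed by $N-1$ and by $(N-1)/2$ copies of the pair $-1\pm ib$. Its sum is zero and the sum of its squares is $(N-1)(N-b^2)\ge0$. It is thus the spectrum of a matrix $X\ge0$, whose spectral radius must be $N-1$.

As in \cite{Joh}, we may assume $X\one=(N-1)\one$. Indeed, a diagonal similarity given by the Perron vector turns $X+\varepsilon\one\one^T$ into a positive matrix with constant row sums, and we take a limit point as $\varepsilon\to0$. Then $c((N-1)I-X)$ is a Laplacian whose reduced eigenvalues are $c(N\pm ib)$.
\end{proof}

\subsection{Large networks}

Whether one gain can serve arbitrarily large networks depends also on the angle at infinity,
\[
\theta^\infty_\sys(K)=\lim_{R\to\infty}\ \inf\{|\arg s|\mid s\in\reg(K),\ |s|\ge R\}.
\]
We need a classical property of the Mittag-Leffler function $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(1+\alpha j)$. If $0<\alpha<1$ and $\vartheta>\alpha\pi/2$, then $E_\alpha(z)\to0$ as $z\to\infty$, uniformly for $\vartheta\le|\arg z|\le\pi$ \cite[Chapter 3]{GKMR}. The \emph{eigenvalue distribution} of an $N\times N$ matrix puts mass $1/N$ at each eigenvalue.

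\begin{lemma}\label{lem:ml}
Let a probability measure $\mu$ on $\CC$ be a weak limit of eigenvalue distributions of Laplacians. Then there is no $\vartheta>0$ such that $|\arg(1+\lambda)|\ge\vartheta$ on the support of $\mu$.
\end{lemma}

\begin{proof}
Suppose that there is one, and choose $\alpha\in(0,1)$ with $\alpha\pi/2<\vartheta$. For $t>0$ and any Laplacian, $E_\alpha(t(I+L)^{-1})\ge I$. The function $E_\alpha(t/(1+\lambda))$ is bounded and continuous on $\re\lambda\ge0$. Taking normalized traces and passing to the limit gives
\[
\int\re E_\alpha\Big(\frac t{1+\lambda}\Big)\,d\mu(\lambda)\ge1 .
\]
By dominated convergence the integral tends to zero as $t\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:large}
Assume that $A$ has an eigenvalue in $\CC_{>0}$, and fix a gain $K$.
\begin{enumerate}
\item[i)] If $\theta_\sys(K)=0$ or $\theta^\infty_\sys(K)<\pi/6$, then nonnegative synchronizing weights exist for every odd $N$.
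\item[ii)] If $\theta_\sys(K)>0$ and $\theta^\infty_\sys(K)>\pi/6$, then they exist for only finitely many $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
i): If $\theta_\sys(K)=0$, use Theorem \ref{thm:given}. If $\theta^\infty_\sys(K)<\pi/6$, then for every $d\ge0$ the region contains a point $p$ with $|\arg(p-d)|<\pi/6$. Start from one node and apply Lemma \ref{lem:tri} repeatedly.

ii): Choose $\delta\in(0,\pi/6)$ with $\pi/6+\delta<\theta^\infty_\sys(K)$. For $\pi/6+\delta\le|\arg s|\le\pi/3$ we have $\re s^3\le-|s|^3\sin3\delta$. For $\pi/3\le|\arg s|\le\pi/2$ we have $\re s^3\le0$ and $\re s^2\le-|s|^2/2$. Hence there is a constant $c$ such that
\[
\re(s^3+s^2)\le c-|s|^2/2\qquad\text{for all }s\in\reg(K)\text{ with }\re s\ge0 .
\]
Suppose that there are Laplacians of sizes $N\to\infty$ with $\Lambda(L)\subseteq\reg(K)$. By Lemma \ref{lem:trace}, $\tr(L^3+L^2)\ge0$, so $\sum_{\lambda\in\Lambda(L)}|\lambda|^2\le2c(N-1)$. The eigenvalue distributions are therefore tight, and a subsequence converges to a probability measure.

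The assumption on $A$ keeps $\reg(K)$ away from the origin. Together with $\theta_\sys(K)>0$, this bounds $|\im\lambda|/|1+\lambda|$ away from zero on all the reduced spectra. The zero eigenvalue has mass $1/N\to0$. The limit contradicts Lemma \ref{lem:ml}.
\end{proof}

The only case left undecided is $\theta_\sys(K)>0$ with $\theta^\infty_\sys(K)=\pi/6$. The next example shows that the second alternative in i) can hold without the first.

\begin{example}
Let $A$ be the $7\times7$ cyclic shift, $B=\diag(0,1,\dots,1)$ and $C=K=I$. The characteristic polynomial of $A-sBKC$ is $\lambda(\lambda+s)^6-1$. For real $s$ it has a positive root, so the closure of $\reg(K)$ misses $\RR$. As $s\to\infty$, six roots are $-s+o(1)$ and the seventh is $s^{-6}(1+o(1))$. Thus $\theta^\infty_\sys(K)=\pi/12$ and $\theta_\sys(K)>0$. This gain synchronizes nonnegative networks of every odd size and of no even size.
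\end{example}

\section{SISO systems}\label{sec:siso}

In this section $\sys$ is a minimal realization of a nonzero strictly proper transfer function $H=h_1/h_0$, with $h_0,h_1$ coprime. Then $s\in\reg(1)$ if and only if the polynomial $h_0+sh_1$ is Hurwitz. The modulus of a scalar gain can be absorbed in the weights, so it is enough to consider $K=\pm1$.

\begin{theorem}\label{thm:siso}
If $H$ has a pole in $\CC_{>0}$, the following statements are equivalent:
\begin{enumerate}
\item[i)] $\sizes$ is infinite;
\item[ii)] $\sizes$ contains every odd $N\ge3$;
\item[iii)] $\theta_\sys=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:given} gives iii) $\Rightarrow$ ii) $\Rightarrow$ i). Suppose now that $\theta_\sys>0$. By Theorem \ref{thm:large} it suffices to prove $\theta^\infty_\sys(\pm1)\ge\pi/2$. Changing the sign of $H$ if necessary, assume instead that $\varphi=\theta^\infty_\sys(1)\in(0,\pi/2)$. Then $\reg(1)$ contains sequences tending to infinity in both directions $e^{\pm i\varphi}$.

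As $s\to\infty$, the roots of $h_0+sh_1$ approach the zeros of $H$, including the zero at infinity. Hence no zero lies in $\CC_{>0}$. Consider a zero of multiplicity $j$ at $i\omega$ or at infinity, with local coordinate $\xi=\lambda-i\omega$ or $\xi=1/\lambda$ respectively. In both cases $\re\xi$ and $\re\lambda$ have the same sign. The $j$ nearby roots $\xi$ are asymptotic to the $j$th roots of $-c/s$, for a constant $c\ne0$. So all $j$th roots of both numbers $-ce^{\pm i\varphi}$ have nonpositive real part.

This is impossible for $j\ge3$. For $j=2$ it requires both numbers $ce^{\pm i\varphi}$ to be positive, which is also impossible. Hence $j=1$ and $\re c\ge|\im c|\tan\varphi$, so that $\re c>0$. It follows that all large positive $s$ belong to $\reg(1)$, contradicting $\theta_\sys>0$.
\end{proof}

\begin{example}
Let $H(\lambda)=(\lambda+2)(\lambda-0.2)/((\lambda+4)(\lambda+1)(\lambda-2))$. Its region $\reg(1)$ is nonempty \cite[Example 3]{XS}, and it is bounded because of the zero at $0.2$. For real $s$, the monic polynomial $h_0+sh_1$ is negative at $0.2$ and so has a larger real root. Hence the closure of the region misses $\RR$. Replacing $A$ by $A+cBC$, with $c$ real, translates the region by $c$. Each of these systems admits only finitely many sizes with nonnegative weights. By Theorem \ref{thm:given}, any prescribed odd size is admissible once $c$ is large.
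\end{example}

\subsection{Optimality of the two angles}

We first show that a synchronization region can be confined near any finite self-conjugate set of nonreal points. The proof treats stability as a question of omitted values, a viewpoint familiar from simultaneous stabilization \cite{Blo}.

\begin{lemma}\label{lem:univ}
Let $E$ be a nonempty finite self-conjugate set, contained in an open set $U\subseteq\CC_{>0}\setminus\RR$. There is a minimal SISO system with $E\subset\reg(1)\subseteq U$. For this system $\theta_\sys=\theta_\sys(1)$, and an integer $N\ge2$ lies in $\sizes$ if and only if some $N\times N$ Laplacian has $\Lambda(L)\subseteq\reg(1)$.
\end{lemma}

\begin{proof}
Remove from the Riemann sphere $\hat\CC$ disjoint closed discs of equal radius, centered at the points of $E$ and contained in $U$. The remaining domain $Y$ is hyperbolic and invariant under conjugation, and it contains the circle $\RR\cup\{\infty\}$. Let $\psi:\DD\to Y$ be the universal covering map with $\psi(0)=0$ and $\psi'(0)>0$. By uniqueness, $\psi$ commutes with conjugation.

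Consider the path that leaves $0$ in the positive direction and runs around $\RR\cup\{\infty\}$ forever. Its lift starting at $0$ is real, by uniqueness of lifts, and is increasing. It has no limit in $\DD$, so it covers $[0,1)$. Hence $\psi$ has real poles arbitrarily close to $1$. Since $\hat\CC\setminus U$ is a compact subset of $Y$, we can choose such a pole $r$ with $\hat\CC\setminus U\subset\psi(r\DD)$.

On a disc slightly larger than $r\DD$, write $\psi=u/v$, where $v$ is a real polynomial, $u$ is holomorphic, and they have no common zeros. Replacing $u$ by its Taylor polynomials gives real rational functions $g$ that converge to $\psi$ uniformly on $r\overline\DD$ in the spherical metric. For large degree, $g(r)=\infty$ and $g$ omits $E$ on $r\overline\DD$. By Hurwitz's theorem and compactness, $g$ also takes there every value in $\hat\CC\setminus U$. Put
\[
H(\lambda)=-1\Big/g\Big(r\,\frac{\lambda-1}{\lambda+1}\Big).
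\]
This is a real strictly proper transfer function. The roots of $h_0+sh_1$ are the solutions of $-1/H(\lambda)=s$. Thus $\reg(1)=\CC\setminus g(r\overline\DD)$, which lies between $E$ and $U$. The last statements follow because $\reg(0)$ is empty and $\reg(-1)$ lies in the open left half plane.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $M\ge2$ and $p\in\CC_{>0}$ satisfy $\tan^2(\arg p)>1/M$. Then $\{p,\bar p\}$ has a neighborhood that contains the reduced spectrum of no Laplacian of size $N\ge M$.
\end{lemma}

\begin{proof}
Let $\mu_1$ and $\mu_2$ be the averages of $\lambda$ and $\lambda^2$ over $\Lambda(L)$. Lemma \ref{lem:trace} gives $\mu_2\ge(1-1/M)\mu_1^2$ for $N\ge M$. As the neighborhood shrinks, $\mu_1\to\re p$ and $\mu_2\to\re(p^2)$, uniformly in $N$. But $\re(p^2)<(1-1/M)(\re p)^2$ by assumption.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $N\ge3$ be odd.
\begin{enumerate}
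\item[i)] For every $\varphi\in(0,\pi/6)$ there is a SISO system with $\theta_\sys\ge\varphi$ and $N\in\sizes$.
\item[ii)] For every $\varphi\in(\arctan(1/\sqrt N),\pi/2)$ there is a SISO system with $\theta_\sys\le\varphi$ and $N\notin\sizes$.
\item[iii)] There is a SISO system with $\sizes=\{3,5,\dots,N\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
i): Fix $\varphi'\in(\varphi,\pi/6)$. Apply Lemma \ref{lem:tri} repeatedly, each time with $p=Re^{i\varphi'}$ and $R$ large enough. This gives an $N\times N$ Laplacian whose reduced eigenvalues have arguments $\pm\varphi'$. Use Lemma \ref{lem:univ} with $E$ the set of these eigenvalues and $U=\{s\ne0\mid\varphi<|\arg s|<\pi/2\}$.

ii): Take $E=\{e^{\pm i\varphi}\}$, and take $U$ from Lemma \ref{lem:cluster} with $M=N$.

iii): Choose $\varphi\in(0,\pi/2)$ with $1/(N+2)<\tan^2\varphi<1/N$, and proceed as in ii) with $M=N+2$. Odd sizes up to $N$ are admissible by Theorem \ref{thm:given}. Even sizes are not, since $U$ contains no real number.
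\end{proof}

\subsection{Gaps in the admissible sizes}

Theorem \ref{thm:six} and Theorem \ref{thm:sharp} iii) might suggest that an admissible odd size can always be lowered by two. We now show that this is false. The idea is that a slow triangle can have eigenvalues slightly outside the sector $|\arg s|\le\pi/6$ if its nodes are themselves fast networks, which act as delays. The excess is controlled by
\[
T(L)=\sum_{\lambda\in\Lambda(L)}1/\lambda .
\]
Let $p_0=(3+i\sqrt3)/2$, so that the directed triangle with unit weights has reduced spectrum $\{p_0,\bar p_0\}$.

\begin{lemma}\label{lem:slow}
Let $F\subset\CC_{>0}\setminus\RR$ be compact. Consider sequences of Laplacians $L$ and of numbers $\varepsilon\to0^+$. Assume that each reduced eigenvalue either lies in $F$ or is \emph{slow}, meaning that it is within $o(\varepsilon)$ of $\{\varepsilon p_0,\varepsilon\bar p_0\}$, uniformly. Assume also that each $L$ has slow eigenvalues. Then, along a subsequence and after relabeling the nodes:
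\begin{enumerate}
\item[i)] the size of $L$ is constant, and $L$ converges to a direct sum of three Laplacians $L^{(1)},L^{(2)},L^{(3)}$ with reduced spectra in $F$;
\item[ii)] there is exactly one slow pair $\lambda,\bar\lambda$, and
\[
2\re\lambda^3\ge-9\varepsilon^4\sum_{j=1}^3T(L^{(j)})+o(\varepsilon^4).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely.

\emph{Step 1: the size is bounded.} Suppose that $N\to\infty$ and that the fraction of slow eigenvalues tends to $\eta$. If $\eta=0$, the eigenvalue distributions have a limit supported in $F$, contradicting Lemma \ref{lem:ml}. If $\eta>0$, put $t=2\pi/(\sqrt3\,\varepsilon)$. Then $N^{-1}\tr e^{-tL}\to-\eta e^{-\sqrt3\pi}$, contradicting $e^{-tL}\ge0$.

We may thus take $N$ constant. Since $\tr L$ is bounded, $L$ converges to a Laplacian $L_\infty$, whose nonzero eigenvalues lie in $F$. If a strongly connected component of the limit graph had an outgoing edge, its diagonal block would have a positive real eigenvalue by the Perron--Frobenius theorem. Hence $L_\infty$ is a direct sum of $\ell$ strongly connected blocks. Here $\ell-1\ge2$ is the number of slow eigenvalues.

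\emph{Step 2: reduction to the slow eigenvalues.} Write $L=L'+V$, where the Laplacian $L'$ contains the edges inside the blocks and the Laplacian $V\to0$ contains the others. Let $R\in\RR^{N\times\ell}$ have as columns the indicator vectors of the blocks. Let $\Pi\in\RR^{\ell\times N}$ have as rows the left null vectors $\pi_j$ of the blocks of $L'$, normalized to have sum one. Let $Z$ be zero on the range of $R$ and the inverse of $L'$ on $\ker\Pi$. These matrices converge to their counterparts for $L_\infty$.

We use the standard second order reduction \cite[Chapter II]{Kato}. Relative to the range of $R$ and $\ker\Pi$, write $L'=\diag(0,M)$ and $V=(V_{jk})_{j,k=1}^2$. Since $M^{-1}$ is bounded, the contraction principle gives a solution $X=-M^{-1}V_{21}+O(\|V\|^2)$ of
\[
V_{21}+(M+V_{22})X=X(V_{11}+V_{12}X).
\]
The graph of $X$ is invariant under $L$, which acts on it as $G=V_{11}+V_{12}X$. That is,
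\[
G=G_1-G_2+O(\|V\|^3),\qquad G_1=\Pi VR,\qquad G_2=\Pi VZVR .
\]
The eigenvalues of $G$ are zero and the slow eigenvalues. The matrix $G_1$ is a Laplacian. Its trace is at least a positive constant times $\|V\|$, because each limiting $\pi_j$ is positive on its block. Since $\tr G=O(\varepsilon)$, we get $V=O(\varepsilon)$, and we may assume $V/\varepsilon\to V_0$.

From now on $\Pi$, $\pi_j$ and $Z$ denote the limits. The Laplacian $G_0=\Pi V_0R$ has reduced spectrum consisting of copies of $\{p_0,\bar p_0\}$, so $\tr G_0=\tr G_0^2=3(\ell-1)/2$. The first inequality of Lemma \ref{lem:trace} forces $\ell=3$, and then holds with equality. Thus all degrees are one and there are no cycles of length two. After relabeling, $G_0=I-J$, where $J$ is the cyclic shift with $J_{j,j+1}=1$ and indices are taken modulo $3$. This proves i) and the uniqueness of the slow pair.

\emph{Step 3: the second order term.} All edges of $V_0$ go from block $j$ to block $j+1$. Let $v_j\ge0$ be the column of degrees of $V_0$ in block $j$. Then $\pi_jv_j=1$ and $V_0R=\diag(v_1,v_2,v_3)\,G_0$. Row $j$ of $\Pi V_0$ is supported on the blocks $j$ and $j+1$. On the latter it equals $-\beta_{j+1}$, where $\beta_{j+1}\ge0$ has sum one. Writing $Z_j$ for the diagonal blocks of $Z$, we obtain
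\[
G_2/\varepsilon^2\to(Y'-JY)\,G_0,\qquad Y=\diag(\beta_jZ_jv_j),
\]
where $Y'$ is diagonal. Since $G_0^3=3J^2-3J$, we have $\tr(G_0^3(Y'-JY))=-3\tr Y$. By Lemma \ref{lem:trace}, $\tr G_1^3\ge0$. Therefore
\[
2\re\lambda^3=\tr G^3=\tr G_1^3-3\tr(G_1^2G_2)+O(\varepsilon^5)\ge9\varepsilon^4\tr Y+o(\varepsilon^4).
\]

Finally, put $T_j=T(L^{(j)})$. Near $z=0$,
\[
(zI+L^{(j)})^{-1}=\one\pi_j/z+Z_j+O(z),\qquad \det(zI+L^{(j)})=c_jz\,(1+T_jz+O(z^2)),
\]
with $c_j>0$. The coefficient of $z$ in $\adj(zI+L^{(j)})$ is thus $c_j(Z_j+T_j\one\pi_j)$, and it is nonnegative. Hence $\beta_jZ_jv_j\ge-T_j$, which proves ii).
\end{proof}

\begin{theorem}\label{thm:powers}
For every $k\ge1$ there is a SISO system with $\sizes=\{3,9,\dots,3^k\}$.
\end{theorem}

\begin{proof}
We construct Laplacians $L_k$ of size $3^k$ and compact sets $F_1\subset F_2\subset\dots\subset\CC_{>0}\setminus\RR$ with the following properties:
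\begin{enumerate}
\item[1)] the weights of $L_k$ satisfy $\sigma_{j,j+1}>0$, and $\sigma_{j,l}=0$ for $l>j+1$;
\item[2)] $\Lambda(L_k)$ lies in the interior of $F_k$;
\item[3)] a Laplacian with $\Lambda(L)\subseteq F_k$ either has size $3^k$ and $T(L)\le\frac54T(L_k)$, or has size $3^j$ with $0\le j<k$ and $T(L)\le\frac14T(L_k)$.
\end{enumerate}
The theorem then follows from Lemma \ref{lem:univ}, with $E=\bigcup_{j\le k}\Lambda(L_j)$ and $U$ the interior of $F_k$.

Let $L_1$ be the directed triangle with unit weights, and let $F_1$ consist of small closed discs around $p_0$ and $\bar p_0$. Even sizes are excluded because $F_1$ contains no real number. Sizes $N\ge5$ are excluded by Lemma \ref{lem:cluster}. So 1)--3) hold for $k=1$.

Given $L_k$, put $r=3^k$ and $T=T(L_k)>0$. Arrange three copies of its graph in a cycle, and add an edge of small weight $t$ from the last node of each copy to the first node of the next. The resulting Laplacian $L_{k+1}$ satisfies 1). It is block circulant, so with $M=L_k+te_re_r^T$,
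\[
\det(L_{k+1}-\lambda I)=\prod_{\zeta^3=1}\det(M-\lambda I-\zeta te_re_1^T)=\prod_{\zeta^3=1}\big(\det(M-\lambda I)-\zeta tb\big).
\]
Here $b=\prod_{j<r}\sigma_{j,j+1}$, and the second equality uses 1). Since $M-te_re_1^T$ is a Laplacian, $\det M=tb$.

As $t\to0$, one eigenvalue $\varepsilon>0$ of $M$ tends to zero, while the others, $\mu_1,\dots,\mu_{r-1}$, tend to $\Lambda(L_k)$. The eigenvalues of $L_{k+1}$ are the solutions of
\[
(1-\lambda/\varepsilon)\prod_j(1-\lambda/\mu_j)=\zeta,\qquad\zeta^3=1 .
\]
For each $\zeta$, one solution $\lambda_\zeta$ tends to zero, and the others eventually lie in the interior of $F_k$. We have $\lambda_1=0$. For $\zeta\ne1$ the product equals $1-T\lambda_\zeta+o(\lambda_\zeta)$, which gives
\[
\lambda_\zeta=\varepsilon(1-\zeta)\big(1-\varepsilon T\zeta+o(\varepsilon)\big).
\]
The number $(1-\zeta)^3$ is purely imaginary, and $\re(\zeta(1-\zeta)^3)=9/2$. Hence
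\begin{equation}\label{eq:excess}
2\re\lambda_\zeta^3=-27T\varepsilon^4+o(\varepsilon^4).
\end{equation}
Let $F_{k+1}$ be the union of $F_k$ and the closed discs of radius $\varepsilon^3$ around these two eigenvalues. Then 2) holds, and \eqref{eq:excess} is valid throughout the new discs.

We claim that, for small $t$, every Laplacian whose reduced spectrum lies in $F_{k+1}$ and meets the new discs has size $3^{k+1}$ and exactly one pair of eigenvalues in those discs. Otherwise apply Lemma \ref{lem:slow} to a sequence of counterexamples with $t\to0$. There is only one slow pair, and comparison with \eqref{eq:excess} gives $\sum_jT(L^{(j)})\ge3T$. If one of the three blocks had size less than $3^k$, then 3) would bound this sum by $11T/4$. So all three have size $3^k$, and the claim follows.

The Laplacians in the claim, among them $L_{k+1}$, satisfy $T(L)=1/\varepsilon+O(1)$ uniformly. Those with reduced spectrum in $F_k$ satisfy $T(L)\le5T/4$. Hence 3) holds for $k+1$ when $t$ is small.
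\end{proof}

\section{Conclusions}\label{sec:con}

We studied output-feedback synchronizability under restrictions on the signs of the weights. A single negative weight, of size $O(N^2)$, recovers everything that arbitrary real weights can achieve. With no negative weight, synchronization at some size is decided by three systems and by the angle $\pi/6$. The admissible sizes then no longer depend on parity alone: they can be bounded, and they can have gaps.

Several questions remain. Theorem \ref{thm:large} does not cover the borderline $\theta^\infty_\sys(K)=\pi/6$, and its negative part does not cover systems without eigenvalues in $\CC_{>0}$. The optimal growth of the negative weight in Lemma \ref{lem:one} lies between $N$ and $N^2$. Finally, we do not know which finite sets of odd integers containing $3$ occur as $\sizes$.

\end{document}
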